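\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\blam}{{\bm\lambda}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\cebh}{\overline{\mathrm{eBH}}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\SP}{\mathrm{SP}_\alpha}
\newcommand{\PP}{\mathrm{PP}_\alpha}
\newcommand{\sdom}{\preceq_{\mathrm s}}
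\newcommand{\wdom}{\preceq_{\mathrm w}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Complete Class Theorem for False Discovery Rate Control with E-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Wang proved that any simultaneous procedure that controls the false discovery rate (FDR) for arbitrary e-values can be enlarged to an admissible weighted-mean closed e-Benjamini--Hochberg ($\cebh$) procedure. We give a short, self-contained proof. Among the weighted-mean $\cebh$ procedures that contain the given one, we maximize a weighted count of the certified rejection sets. One exchange of weights shows that every other valid procedure returns, at some input, a proper subcollection of what the maximizer returns. This implies admissibility. The argument needs neither Zorn's lemma nor the equivalence between strong and weak admissibility, which is the longest part of the original proof and now becomes a corollary. We also give short proofs of the complete class theorem for point procedures and of the admissibility of constant-free weights.\bigskip

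\noindent\textbf{Keywords:} Multiple testing, admissibility, closed eBH procedure, arbitrary dependence, exchange argument
\end{abstract}

\section{Introduction}

Control of the false discovery rate (FDR) of \citet{BH95} is a standard requirement in multiple testing. When the evidence against each hypothesis is an e-value, the e-Benjamini--Hochberg (eBH) procedure of \citet{WR22} meets this requirement under any dependence. It can be uniformly improved, as the closed eBH ($\cebh$) procedure of \citet{XSF25} shows. One would therefore like to know which procedures are admissible, meaning that no further improvement is possible, and whether every procedure can be improved to an admissible one.

In related problems the answers involve closed testing and weighted means. \citet{GHS21} showed that admissible confidence bounds on false discovery proportions come from closed testing. \citet{W25} showed that every way of merging arbitrary e-values is dominated by a weighted mean of the e-values and the constant $1$, and \citet{C26} reproved this with a supporting hyperplane. \citet{XSF25} placed every FDR-controlling procedure inside a closed one; in their Appendix~B they obtained a weighted-mean representation of admissible procedures under additional assumptions. \citet{COI26} obtained complete classes for true-discovery bounds based on e-values.

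For the FDR, the complete class theorem is due to \citet[Theorem~5.1]{SW26}. Given a valid simultaneous procedure $\cD$, it provides a weighted-mean $\cebh$ procedure with two properties:
\begin{enumerate}[(a)]
\item it certifies every rejection set that $\cD$ certifies (strong dominance);
\item no valid procedure improves on it, even if an improvement may give up some certified sets in return for larger ones (admissibility under weak dominance).
\end{enumerate}
The main difficulty is that (a) and (b) refer to different partial orders. The proof of Sun and Wang, which is the only one we know of, has three parts. A variant of Clerico's theorem, whose proof is omitted there, gives weights satisfying (a). Zorn's lemma then gives a procedure that is maximal for the strong order. Finally, their Proposition~2.7 shows that the two orders have the same maximal elements. That proposition is proved in their supplement through a monotonicity lemma and six further steps, which modify procedures at single inputs and construct random inputs that violate FDR control.

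In this paper we prove the theorem with no additional assumption and without analyzing the weak order. The key observation is that if two weighted-mean $\cebh$ procedures differ, then their outputs are nested on a minimal face of $[0,\infty]^K$ on which they differ, where a face is obtained by setting some coordinates to $\infty$. On that face, inclusion is the only comparison to be made.

\subsection{Contributions}

Our main contribution is the proof of Theorem~\ref{thm:main}. It uses only the definitions in Section~\ref{sec:setting} and the immediate properties listed in Section~\ref{sec:closed}, together with two textbook facts. Its steps relate to earlier work as follows.

\begin{enumerate}
\item \textbf{Separation.} A separating hyperplane gives weights satisfying (a). This is the Lagrange multiplier argument underlying \citet{C26}, and we claim no new idea here. We apply it directly to pairs of an input and a rejection set, so that no envelope function or theorem on merging e-values is needed.

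\item \textbf{Maximization.} We maximize one explicit function of the weights over a compact set, in place of the argument with chains and Zorn's lemma. Finding maximal elements by maximizing an order-preserving function is a classical device; see, e.g., \citet{BSZ26}. In the same spirit, \citet{VW21} construct admissible e-merging functions by increasing an integral.

\item \textbf{Exchange.} We compare the maximizer with a competitor by copying some of the competitor's weights. This deterministic step replaces Proposition~2.7 of \citet{SW26} and its supporting lemma. Their proof also selects a smallest index set and puts $\infty$ in the other coordinates, and we borrow that idea. The nesting and the exchange of weights are the new ingredients.
\end{enumerate}

Sections~\ref{sec:point} and~\ref{sec:consequences} give short proofs of three other results of \citet{SW26}. Neither section is needed for Theorem~\ref{thm:main}.

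\section{E-testing procedures and admissibility}\label{sec:setting}

We recall the framework of \citet{SW26}. Fix $K\ge2$ and $\alpha\in(0,1)$, and let $\cK=\{1,\dots,K\}$. The hypotheses $\cP_1,\dots,\cP_K$ are sets of probability measures. The input is a random vector $\mathbf E$ in $[0,\infty]^K$ whose coordinate $E_i$ has mean at most $1$ under each member of $\cP_i$. If $\p$ generates the data, the null set is $N=\{i:\p\in\cP_i\}$. For $A,R\subseteq\cK$ and $\ee\in[0,\infty]^K$, put
$$\FDP_A(R)=\frac{|A\cap R|}{|R|\vee1}\qquad\text{and}\qquad \ee^A=(e_i)_{i\in A}.$$

\begin{definition}
A \emph{simultaneous procedure} is a measurable map $\cD$ that assigns to each $\ee\in[0,\infty]^K$ a collection $\cD(\ee)$ of subsets of $\cK$, called the certified sets. It belongs to $\SP$ if
$$\FDR_{\cD}(\mathbf E):=\E\Big[\max_{R\in\cD(\mathbf E)}\FDP_N(R)\Big]\le\alpha$$
for every choice of the hypotheses, of $\p$ and of the input $\mathbf E$, where $\max\varnothing=0$. A \emph{point procedure} is a measurable map $\fD:[0,\infty]^K\to2^{\cK}$. It belongs to $\PP$ if $\ee\mapsto\{\fD(\ee)\}$ belongs to $\SP$.
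\end{definition}

Any random vector $\mathbf E$ in $[0,\infty]^K$ with $\E[E_i]\le1$ for $i\in A$ is a legitimate input with $N=A$. To see this, add to the sample space a $\p$-null point $\omega$ at which $\mathbf E=\mathbf 0$, and take $\cP_i=\{\p\}$ for $i\in A$ and $\cP_i=\{\delta_\omega\}$ for $i\notin A$.

For a collection $\mathcal A$ of sets, let $\mathcal A^\downarrow$ consist of all subsets of members of $\mathcal A$.

\begin{definition}\label{def:dominance}
Consider simultaneous procedures $\cD$ and $\cG$.
\begin{enumerate}[(i)]
\item \emph{Strong dominance} $\cD\sdom\cG$ means that $\cD(\ee)\subseteq\cG(\ee)$ at each $\ee$.
\item \emph{Weak dominance} $\cD\wdom\cG$ means that at each $\ee$ we have $\cD(\ee)\subseteq\cG(\ee)$ or $\cD(\ee)^\downarrow\subsetneq\cG(\ee)^\downarrow$.
\item A procedure $\cD\in\SP$ is \emph{admissible} if no $\cG\in\SP$ other than $\cD$ satisfies $\cD\wdom\cG$.
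\end{enumerate}
For point procedures, $\fG$ \emph{dominates} $\fD$ if $\fD(\ee)\subseteq\fG(\ee)$ at each $\ee$, and $\fD\in\PP$ is \emph{admissible} if no other member of $\PP$ dominates it.
\end{definition}

We need just two facts about weak dominance. It is implied by strong dominance. Also, $\cD\wdom\cG$ fails if $\cG(\ee)\subsetneq\cD(\ee)$ for some $\ee$, because both alternatives in (ii) fail at that $\ee$.

\section{Weighted-mean closed eBH procedures}\label{sec:closed}

Let $\Theta$ be the set of families $\blam=(\blam^A)_{\varnothing\ne A\subseteq\cK}$ in which each $\blam^A=(\lambda^A_0,(\lambda^A_i)_{i\in A})$ is a probability vector. As a finite product of simplices, $\Theta$ is compact. Set
$$\M_{\blam^A}(\ee^A)=\lambda^A_0+\sum_{i\in A}\lambda_i^Ae_i$$
if $\ee^A$ is finite, and $\M_{\blam^A}(\ee^A)=\infty$ if any coordinate of $\ee^A$ is infinite, whatever its weight.

\begin{definition}[\citealp{SW26}]
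The \emph{weighted-mean $\cebh$ procedure} with weights $\blam\in\Theta$ is
\begin{equation}\label{eq:closed}
\cC_\blam(\ee)=\big\{R\subseteq\cK:\ \FDP_A(R)\le\alpha\,\M_{\blam^A}(\ee^A)\text{ for all nonempty }A\subseteq\cK\big\}.
\end{equation}
A \emph{point weighted-mean $\cebh$ procedure} is a point procedure that, for some $\blam\in\Theta$, returns an inclusion-maximal member of $\cC_\blam(\ee)$ at each $\ee$.
\end{definition}

Our $\cC_\blam$ is the procedure $\cebh{}^{\blam}_\alpha$ of Sun and Wang. We call the inequality in \eqref{eq:closed} the \emph{$A$-constraint}. Four properties can be read off the definition.

\begin{enumerate}
\item[(P1)] $\cC_\blam\in\SP$. Indeed, $\cC_\blam$ is measurable, and for $N\neq\varnothing$ the vector $\mathbf E^N$ is almost surely finite, so the $N$-constraint bounds the FDR by $\alpha\E[\M_{\blam^N}(\mathbf E^N)]\le\alpha$.

\item[(P2)] For fixed $\ee$ and $R$, the set $\{\blam\in\Theta:R\in\cC_\blam(\ee)\}$ is closed, since each constraint is either void or a non-strict linear inequality in $\blam$.

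\item[(P3)] $\cC_\blam$ is determined by its values on the countable set $Q$ of inputs whose coordinates are rational or $\infty$. Indeed, $\M_{\blam^A}(\ee^A)$ is the infimum of $\M_{\blam^A}(\qq^A)$ over $\qq\in Q$ with $\qq\ge\ee$, so $\cC_\blam(\ee)=\bigcap_{\qq\in Q,\,\qq\ge\ee}\cC_\blam(\qq)$.

\item[(P4)] Let $\ee[A]$ be $\ee$ with the coordinates outside $A$ replaced by $\infty$. Then $\cC_\blam(\ee[A])$ consists of the sets that satisfy the $B$-constraints at $\ee$ for all nonempty $B\subseteq A$, since the other constraints are void at $\ee[A]$.
\end{enumerate}

\section{Complete classes}\label{sec:complete}

We use two textbook facts. First, an upper semicontinuous real function on a nonempty compact set attains its maximum. Second, if a nonempty convex set $V\subseteq\R^d$ does not meet $(0,\infty)^d$, then some nonzero $\mathbf u\in[0,\infty)^d$ satisfies $\mathbf u\cdot\mathbf v\le0$ for all $\mathbf v\in V$. The latter is the separation theorem \citep[Theorem~11.3]{R70} applied to $V$ and $(0,\infty)^d$.

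\subsection{Simultaneous procedures}\label{sec:simultaneous}

The following is Theorem~5.1 of \citet{SW26}, with the additional conclusion \eqref{eq:strict}.

\begin{theorem}\label{thm:main}
Let $\cD\in\SP$. There is $\blam\in\Theta$ such that $\cD\sdom\cC_\blam$ and
\begin{equation}\label{eq:strict}
\text{each $\cG\in\SP\setminus\{\cC_\blam\}$ satisfies $\cG(\ee)\subsetneq\cC_\blam(\ee)$ for some $\ee$.}
\end{equation}
Consequently, $\cC_\blam$ is an admissible member of $\SP$, and if $\cD$ is admissible, then $\cD=\cC_\blam$.
\end{theorem}

\begin{proof}
The last sentence follows from the first by (P1) and the two facts after Definition~\ref{def:dominance}. It remains to find $\blam$.

\medskip
\emph{Step 1 (separation): For each $\cG\in\SP$ there is $\bmu\in\Theta$ with $\cG\sdom\cC_\bmu$.}

Fix a nonempty $A\subseteq\cK$. For each $\ee\in[0,\infty]^K$ with $\ee^A$ finite and each $R\in\cG(\ee)\cup\{\varnothing\}$, form the point
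$$\Big((1-e_i)_{i\in A},\ \FDP_A(R)/\alpha-1\Big)\in\R^A\times\R.$$
No convex combination of these points has all its coordinates positive. Otherwise, drawing $\ee$ with the coefficients of the combination as probabilities would give an input with $\E[E_i]<1$ for $i\in A$ and with $\FDR_\cG(\mathbf E)>\alpha$ under $N=A$. By separation, there is a nonzero, nonnegative vector $((w_i)_{i\in A},c)$ with
$$\sum_{i\in A}w_i(1-e_i)+c\,\big(\FDP_A(R)/\alpha-1\big)\le0$$
for all these pairs $(\ee,R)$. The pair $(\mathbf 0,\varnothing)$ gives $\sum_iw_i\le c$. Hence $c>0$, and we rescale to $c=1$. The display is then the $A$-constraint for the probability vector $\bmu^A=(1-\sum_iw_i,(w_i)_{i\in A})$. When $\ee^A$ is not finite, that constraint is void. Doing this for each $A$ gives $\cG\sdom\cC_\bmu$.

\medskip
\emph{Step 2 (maximization): There is $\blam\in\Theta$ such that $\cD\sdom\cC_\blam$ and, for all $\bnu\in\Theta$,}
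\begin{equation}\label{eq:maximal}
\cC_\blam\sdom\cC_\bnu\quad\Longrightarrow\quad\cC_\bnu=\cC_\blam.
\end{equation}

List $Q$ as $\qq_1,\qq_2,\dots$, and count certified sets by
\begin{equation}\label{eq:score}
\Phi(\bth)=\sum_{n=1}^\infty2^{-n}\,|\cC_\bth(\qq_n)|,\qquad\bth\in\Theta.
\end{equation}
By (P2), $\Phi$ is a uniformly convergent sum of positive multiples of indicators of closed sets, so it is upper semicontinuous. The set $\{\bth\in\Theta:\cD\sdom\cC_\bth\}$ is compact by (P2) and nonempty by Step~1. Let $\blam$ maximize $\Phi$ on this set. If $\cC_\blam\sdom\cC_\bnu$, then $\bnu$ also lies in the set, so $\Phi(\bnu)\le\Phi(\blam)$. Hence none of the inclusions $\cC_\blam(\qq_n)\subseteq\cC_\bnu(\qq_n)$ is strict, and (P3) gives $\cC_\bnu=\cC_\blam$.

\medskip
\emph{Step 3 (exchange): This $\blam$ satisfies \eqref{eq:strict}.}

Let $\cG\in\SP\setminus\{\cC_\blam\}$, and take $\bmu$ with $\cG\sdom\cC_\bmu$ from Step~1. If $\cC_\bmu=\cC_\blam$, then any input at which $\cG$ and $\cC_\blam$ differ will do. Otherwise, let $A\subseteq\cK$ be inclusion-minimal such that
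\begin{equation}\label{eq:differ}
\cC_\bmu(\ee[A])\ne\cC_\blam(\ee[A])\quad\text{for some }\ee.
\end{equation}
Such an $A$ exists because $\ee[\cK]=\ee$, and it is nonempty by (P4).

For every $\ee$, the collections $\cC_\blam(\ee[A])$ and $\cC_\bmu(\ee[A])$ are nested. Indeed, by (P4) and the minimality of $A$, the constraints indexed by proper subsets of $A$ define the same collection
$$\bigcap_{B\subsetneq A}\cC_\blam(\ee[B])=\bigcap_{B\subsetneq A}\cC_\bmu(\ee[B])$$
for $\blam$ and for $\bmu$. In each case the one remaining constraint is an upper bound on $\FDP_A(R)$, and the larger of the two bounds admits every set that the smaller one admits.

Suppose that $\cC_\blam(\ee[A])\subseteq\cC_\bmu(\ee[A])$ for all $\ee$. Define $\bnu\in\Theta$ by
$$\bnu^B=\bmu^B\ \text{ if }B\subseteq A,\qquad \bnu^B=\blam^B\ \text{ otherwise}.$$
Any $R\in\cC_\blam(\ee)$ lies in $\cC_\blam(\ee[A])\subseteq\cC_\bmu(\ee[A])$, so by (P4) it satisfies the $B$-constraints of $\bnu$ at $\ee$ for $B\subseteq A$. It satisfies the others because they are constraints of $\blam$. Thus $\cC_\blam\sdom\cC_\bnu$, and \eqref{eq:maximal} gives $\cC_\bnu=\cC_\blam$. But $\cC_\bnu(\ee[A])=\cC_\bmu(\ee[A])$ for all $\ee$ by (P4), which contradicts \eqref{eq:differ}.

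The supposed inclusion therefore fails at some $\ee$. Since the two collections are nested, $\cG(\ee[A])\subseteq\cC_\bmu(\ee[A])\subsetneq\cC_\blam(\ee[A])$, which proves \eqref{eq:strict}.
\end{proof}

The proof also says where to find an admissible improvement: any maximizer of \eqref{eq:score} subject to $\cD\sdom\cC_\bth$ is one.

\begin{remark}\label{rem:loss}
The formula for the FDP was never used. The theorem and its proof are unchanged if $\FDP_A(R)$ is replaced throughout by any loss $f_A(R)\in[0,\infty)$ with $f_A(\varnothing)=f_\varnothing(R)=0$, as in \citet{XSF25}. Examples are the familywise and the per-family error rates.
\end{remark}

\subsection{Point procedures}\label{sec:point}

Step~1 also yields the point version, Theorem~5.3 of \citet{SW26}. Point procedures need not be determined by their values on $Q$, so we replace the maximization by an exhaustion over a countable base of $\Theta$, as in the usual proof of Brouwer's reduction theorem. This requires a sequence of choices, but not Zorn's lemma.

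\begin{theorem}\label{thm:point}
Each $\fD\in\PP$ is dominated by a point weighted-mean $\cebh$ procedure that is admissible in $\PP$. Hence $\fD$ is itself of this form if it is admissible.
\end{theorem}

\begin{proof}
For $\fG\in\PP$, let
$$\Lambda(\fG)=\{\bth\in\Theta:\fG(\ee)\in\cC_\bth(\ee)^\downarrow\text{ for all }\ee\}.$$
This set is compact by (P2), is nonempty by Step~1 above, and shrinks as $\fG$ grows. Let $U_1,U_2,\dots$ be a base of open sets of $\Theta$, and put $\fD_0=\fD$. At stage $n\ge1$, choose $\fD_n\in\PP$ that dominates $\fD_{n-1}$ and has $\Lambda(\fD_n)\cap U_n=\varnothing$ if this is possible, and put $\fD_n=\fD_{n-1}$ if it is not. By compactness there is $\blam\in\bigcap_n\Lambda(\fD_n)$.

For each $\ee$, the increasing sequence $\fD_n(\ee)$ is eventually constant, so its union is contained in a maximal member of $\cC_\blam(\ee)$. Let $\fD^*(\ee)$ be the first such member in a fixed listing of $2^\cK$. The map $\fD^*$ is measurable, being a function of the finite-valued measurable maps $\bigcup_n\fD_n$ and $\cC_\blam$. It is thus a point weighted-mean $\cebh$ procedure. It dominates every $\fD_n$, and it lies in $\PP$ by (P1).

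Let $\fG\in\PP$ dominate $\fD^*$. If $\blam\notin\Lambda(\fG)$, then some $U_n$ contains $\blam$ and misses $\Lambda(\fG)$. Then $\fG$ was an available choice at stage $n$, so $\Lambda(\fD_n)\cap U_n=\varnothing$. This is impossible, because both sets contain $\blam$. Hence $\blam\in\Lambda(\fG)$, and at each $\ee$ we have $\fD^*(\ee)\subseteq\fG(\ee)\subseteq R$ for some $R\in\cC_\blam(\ee)$. The maximality of $\fD^*(\ee)$ gives $\fG=\fD^*$.
\end{proof}

\subsection{Two consequences for admissibility}\label{sec:consequences}

The equivalence of (i) and (ii) below is Proposition~2.7 of \citet{SW26}, on which their proof of the complete class theorem rests.

\begin{corollary}\label{cor:equivalence}
For $\cD\in\SP$, the following are equivalent:
\begin{enumerate}[(i)]
\item no other member of $\SP$ strongly dominates $\cD$;
\item $\cD$ is admissible;
\item each $\cG\in\SP\setminus\{\cD\}$ satisfies $\cG(\ee)\subsetneq\cD(\ee)$ for some $\ee$.
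\end{enumerate}
\end{corollary}

\begin{proof}
The two facts after Definition~\ref{def:dominance} give (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Under (i), the procedure $\cC_\blam$ in Theorem~\ref{thm:main} equals $\cD$, so (iii) is \eqref{eq:strict}.
\end{proof}

The next result is Theorem~4.1 of \citet{SW26}. We test the procedure at the same kind of inputs as they do, but no distribution has to be constructed.

\begin{corollary}\label{cor:constant-free}
If $\lambda_0^A=0$ for all nonempty $A\subseteq\cK$, then $\cC_\blam$ is admissible.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives an admissible $\cC_\bmu$ with $\cC_\blam\sdom\cC_\bmu$. We show that $\bmu=\blam$. Fix a nonempty $A$. For small $\mathbf v\in\R^A$ with $\sum_{i\in A}\lambda_i^Av_i=0$, let $e_i=1/\alpha+v_i$ for $i\in A$ and $e_i=\infty$ otherwise. Then $A\in\cC_\blam(\ee)$, because the $A$-constraint holds with equality and the constraints for $B\subsetneq A$ are strict at $\mathbf v=\mathbf 0$. So $A\in\cC_\bmu(\ee)$, and the $A$-constraint of $\bmu$ reads
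$$\sum_{i\in A}\mu_i^Av_i\ge\mu_0^A(1/\alpha-1).$$
Taking $\mathbf v=\mathbf 0$ gives $\mu_0^A=0$. Taking $\pm\mathbf v$ then shows that $(\mu_i^A)_{i\in A}$ is orthogonal to every vector orthogonal to $(\lambda_i^A)_{i\in A}$. The two vectors are therefore proportional, and they are equal because both sum to $1$.
\end{proof}

\section{Conclusion}

The complete class theorem of \citet{SW26} follows from a separation, a maximization and an exchange of weights. Beyond the validity of the $\cebh$ procedures, probability enters only in the separation. The exchange relies on two features of these procedures: each index set contributes a single threshold on the loss, and infinite e-values switch off the constraints that involve them. Neither feature is specific to the FDR, so the same proof gives complete classes for the other expected losses in Remark~\ref{rem:loss}.

\end{document}
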